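\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\fm}{\mathfrak m}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Self-Fulfilling Underwriting Cycles in Finite-Player and\\ Mean Field Stackelberg Reinsurance Games}
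\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu and Kong solved a Stackelberg game between one reinsurer and many heterogeneous insurers under the restriction that all controls are constant. We lift this restriction and study time-consistent (feedback) equilibria that may respond to past claims. The market is assumed to be regular: the optimal constant premium is unique, and no insurer sits exactly at a retention threshold. On every finite horizon the constant equilibrium is then the only one. If the firms instead operate indefinitely, earning interest and paying dividends, it can coexist with self-fulfilling underwriting cycles, although claims have independent increments and there are no capital constraints or information lags.

To each linear loss index we attach a critical interest rate, given by the spectrum of a linearized game. At positive rates below it, there is a continuum of small-amplitude equilibria that are periodic in the drift-adjusted index. Above it, the constant equilibrium is locally unique among equilibria driven by that index; in the mean field game, these are all equilibria adapted to the common claim shock. On finite horizons, the same number is the exact worst-case exponential rate at which such equilibria amplify small terminal payments.

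With one insurer all critical rates vanish. With two, both possibilities occur on open parameter sets. For almost every regular finite market in which at least three insurers retain partially, some index has a positive critical rate and generates premium cycles. Relative performance concerns are not needed. For the common-shock index, the critical rates converge to the mean field value, and we obtain them in closed form for identical insurers.
\end{abstract}

\section{Introduction}

Insurance and reinsurance prices alternate between hard and soft markets. Explaining this underwriting cycle is an old problem of insurance economics, and even its statistical regularity is debated \cite{Boyer}. The difficulty is that past losses are sunk. If they carry no information about future losses, and if wealth does not affect the willingness to bear risk, there is no evident reason for a rational premium to depend on them.

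The standard explanations supply such a reason. Venezian \cite{Venezian} uses extrapolative ratemaking, and Cummins and Outreville \cite{CO} use institutional and reporting lags. Both obtain second-order autoregressions. In the capacity-constraint theory of Winter \cite{Winter} and Gron \cite{Gron}, losses matter because capital is costly to replace. Continuous-time equilibrium versions are developed in \cite{HKR,CDLP}.

A different literature derives the reinsurance premium from a Stackelberg game. Chen and Shen \cite{ChenShen} treat one insurer, and Bai et al.\ \cite{Bai} treat two competing insurers. The closest work to ours is that of Hu and Kong \cite{HK}. Their reinsurer faces many heterogeneous insurers with exponential utilities, relative performance concerns, and both common and idiosyncratic claim shocks. They characterize the equilibria in constant controls for the finite-player and mean field games, prove convergence, and list time-dependent controls as an open direction. Their sequel \cite{HK2} introduces pricing classes and also keeps controls constant. The model of \cite{HK} contains none of the usual sources of cycles, so the restriction to constants looks harmless.

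We show that this market can cycle on expectations alone. Suppose that everyone expects future premiums to respond to losses. Each firm's continuation value is then exposed to claims. Insurers hedge this exposure by changing their cessions, and the reinsurer responds to it through its quote. These reactions redistribute surplus, and so feed back into continuation values. Whether the loop sustains itself depends on whether a certain linear operator has nonreal eigenvalues.

We make three contributions. They concern feedback equilibria adapted to the claim shocks, in markets that satisfy the regularity condition of Assumption~\ref{as:reg} and have mean relative performance weight below one. First, the constant equilibrium of \cite{HK} is the unique feedback equilibrium on every finite horizon (Theorem~\ref{th:unique}).

Second, we determine when this conclusion is fragile. Each loss index $n$ has a critical rate $r_c(n)$. In the infinite-horizon game with interest rate $r$, small stationary cycles exist if $0<r<r_c(n)$. If $r>r_c(n)$, the constant equilibrium is isolated among equilibria driven by $n$ (Theorem~\ref{th:cycle}). On a horizon $T$, when $r_c(n)>0$, terminal payments of order $e^{-r_c(n)T}$ can move the unique equilibrium by an amount independent of $T$. This exponent is sharp among equilibria driven by $n$ (Theorem~\ref{th:sens}).

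Third, we find out which markets have a positive critical rate. With one insurer, none does. With two, some do and some do not. With three or more partially retaining insurers, almost every finite market does (Theorem~\ref{th:number}). Thus the bilateral benchmark misses a phenomenon that is typical of larger markets. The phenomenon also survives in the mean field limit on an explicit open set of parameters for identical insurers (Propositions~\ref{pr:identical} and~\ref{pr:conv}).

Several ideas come from elsewhere. Self-fulfilling fluctuations go back to Cass and Shell \cite{CS}. Our loop is related to the self-fulfilling risk of Bacchetta, Tille and van Wincoop \cite{BTW}, and Calvet \cite{Calvet} obtains endogenous fluctuations with exponential utility through the interest rate. Bressan and Shen \cite{BS} showed that loss of hyperbolicity makes the Hamilton--Jacobi systems of deterministic Nash games ill posed. Our construction of cycles is a Hopf bifurcation \cite{CR}, with a degree argument for multiple eigenvalues in the spirit of \cite{Ize}. The argument for three insurers uses a classical obstruction to the hyperbolicity of a polynomial \cite{ABG}.

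Section~\ref{s:model} formulates the dynamic game. Section~\ref{s:cycles} gives the uniqueness, cycle and sensitivity theorems, and Section~\ref{s:markets} studies the critical rate. Section~\ref{s:num} contains numerical illustrations and Section~\ref{s:concl} concludes. Longer proofs are in the appendices.

\section{Dynamic Stackelberg Game}\label{s:model}

\subsection{Model Formulation and Equilibrium Concept}

We treat both versions of the market of \cite{HK} together. In the finite-player game, $\cZ=\{1,\dots,N\}$, $\fm$ is the uniform distribution, and $\eps=1/N$. In the mean field game, $\cZ$ is a compact type space, $\fm$ is the type distribution, and $\eps=0$. We write $\av{\cdot}$ for the $\fm$-average.

Insurer $z$ has expected claim rate $a_z>0$, risk tolerance $\gamma_z>0$, relative performance weight $\theta_z\in[0,1]$, and common and idiosyncratic claim volatilities $b_z,v_z>0$. These are continuous in $z$, and we assume $\av\theta<1$. The reinsurer has label $L$, risk tolerance $\gamma_L>0$, and $\theta_L=0$. Put $\bar\cZ=\cZ\cup\{L\}$ and $\bar\fm=\fm+\delta_L$, and let $\|\cdot\|$ be the $L^2(\bar\fm)$ norm.

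Public information is generated by a standard Brownian motion $W$. In the finite-player game, $W=(W^0,\dots,W^N)$, and we set $\sigma_z=b_ze_0+v_ze_z$ and $\tilde v_z=0$, where $e_0,\dots,e_N$ is the standard basis. In the mean field game, $W=W^0$, $\sigma_z=b_z$ and $\tilde v_z=v_z$, and each insurer also has an independent Brownian motion $\tilde W^z$.

The reinsurer quotes a premium $p_t\in[0,\bar p]$. The cap $\bar p$ is any number above the premium $p^{\max}$ at which all insurers retain fully in \cite{HK}, and it never binds in the equilibria we construct. Insurer $z$ retains $q^z_t\in[0,1]$ and cedes $u^z_t=1-q^z_t$. The wealth processes and the insurers' average wealth satisfy
\begin{equation}\label{eq:wealth}
\begin{gathered}
dX^z_t=-u^z_t(p_t-a_z)\,dt+q^z_t(\sigma_z\cdot dW_t+\tilde v_z\,d\tilde W^z_t),\\
dX^L_t=\av{u_t(p_t-a)}\,dt+\av{u_t\sigma}\cdot dW_t,\qquad
d\bar X_t=-\av{u_t(p_t-a)}\,dt+\av{q_t\sigma}\cdot dW_t .
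\end{gathered}
\end{equation}
Admissible controls are bounded and progressively measurable. We consider two objectives.

\emph{Finite horizon.} The interest rate is $r=0$, and player $z\in\bar\cZ$ maximizes
\[
-\E\exp\big(-(X^z_T-\theta_z\bar X_T+\xi^z)/\gamma_z\big),
\]
where the $\xi^z$ are uniformly bounded and determined by $(W_t)_{t\le T}$. The objective of \cite{HK} is the case $\xi=0$. A general $\xi$ corresponds to terminal payments $\xi^z+\theta_z\av\xi/(1-\av\theta)$.

\emph{Infinite horizon.} Wealth earns interest at rate $r>0$, and player $z$ pays dividends at rate $c^z_t=rX^z_t+d^z_t$, where $d^z$ is an additional control. Negative dividends are capital injections, and boundedness of $d^z$ excludes Ponzi schemes. Thus $-d^z_t\,dt$ is added to $dX^z_t$, and $-\av{d_t}\,dt$ to $d\bar X_t$. With $\bar c_t=r\bar X_t+\av{d_t}$, player $z$ maximizes
\[
-\E\int_0^\infty re^{-rt}\exp\big(-(c^z_t-\theta_z\bar c_t)/(r\gamma_z)\big)\,dt .
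\]

We use the feedback Stackelberg concept \cite{BH,BCS}: the reinsurer moves first at each instant but cannot commit to future quotes. Let $Z_z$, a vector of the same dimension as $W$, be the exposure of player $z$'s continuation value to $W$. The Hamiltonians are
\begin{equation}\label{eq:H}
\begin{aligned}
\cH^z(p,q,Z)&=-u_z(p-a_z)+\theta_z\av{u(p-a)}
-\frac{|q_z\sigma_z-\theta_z\av{q\sigma}+Z_z|^2+q_z^2\tilde v_z^2}{2\gamma_z},\\
\cH^L(p,q,Z)&=\av{u(p-a)}-\frac{|\av{u\sigma}+Z_L|^2}{2\gamma_L}.
\end{aligned}
\end{equation}
Set $D_z=b_z^2+(1-\theta_z\eps)v_z^2$ and $V=\av{qb}$, and define the retention incentive
\[
I_z(p,V,Z)=\big(\gamma_z(p-a_z)+\theta_zb_zV-\sigma_z\cdot Z_z\big)/D_z .
\]
Each insurer's Hamiltonian is concave in its own retention, with derivative $(1-\theta_z\eps)D_z(I_z-q_z)/\gamma_z$. The insurers' equilibrium response to a quote $p$ is therefore given by
\begin{equation}\label{eq:q}
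\widehat q_z(p,Z)=\Pi\big(I_z(p,V,Z)\big),\qquad V=\av{b\,\Pi(I(p,V,Z))},
\end{equation}
where $\Pi$ is the projection onto $[0,1]$. As in \cite{HK}, the equation for $V$ is a contraction, with constant $\av{\theta b^2/D}<1$. Its solution $V(p,Z)$ is Lipschitz in $p$ and in $Z\in L^2(\bar\fm)$. Put $f^z(p,Z)=\cH^z(p,\widehat q(p,Z),Z)$ for $z\in\bar\cZ$.

\begin{definition}[Feedback equilibrium]\label{df:eq}
A feedback equilibrium is a triple $(p,Y,Z)$, progressively measurable for the filtration of $W$ and jointly measurable in $z$, such that $Y$ is uniformly bounded, $\sup_z\E\int_0^t|Z^z_s|^2ds<\infty$ for every finite $t$, and
\begin{equation}\label{eq:bsde}
dY^z_t=\big(rY^z_t-f^z(p_t,Z_t)\big)dt+Z^z_t\cdot dW_t\quad(z\in\bar\cZ),\qquad
p_t\in\operatorname*{arg\,max}_{p\in[0,\bar p]}f^L(p,Z_t).
\end{equation}
On a finite horizon we also require $Y_T=\xi$. The retentions are $q_t=\widehat q(p_t,Z_t)$.
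\end{definition}

This is the usual dynamic programming system, written without a Markov restriction. The next proposition records its meaning for the original objectives.

\begin{proposition}[Verification]\label{pr:verify}
Given a feedback equilibrium, let the insurers answer any quote $p$ at time $t$ with $\widehat q(p,Z_t)$. On the infinite horizon, let $d^z_t=r\big(Y^z_t+\theta_z\av{Y_t}/(1-\av\theta)\big)$. Then, from any date and any wealth levels, no player gains from a unilateral admissible deviation. Player $z$ has continuation utility $-\exp(-(X^z_t-\theta_z\bar X_t+Y^z_t)/\gamma_z)$.
\end{proposition}
\begin{proof} See Appendix~\ref{a:verify}. \end{proof}

These strategies do not respond to past quotes or retentions. The cycles below are therefore not supported by threats of punishment.

\begin{remark}
We have omitted the direct premium loadings and the risky investments of \cite{HK}. The financial shocks there are independent of claims. Restoring these features adds to each Hamiltonian a summand that does not involve $(p,q,Z)$, and the equilibrium of those summands is the constant investment profile of \cite{HK}. This adds constants to the $f^z$ and leaves $(p,q,Z)$ unchanged. We do not consider premiums that respond to financial shocks.
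\end{remark}

\subsection{Linearization at the Constant Equilibrium}

The function $f^L(\cdot,0)$ is the reduced premium objective of \cite{HK}.

\begin{assumption}[Regular market]\label{as:reg}
The function $f^L(\cdot,0)$ has a unique maximizer $p^*$ on $[0,\bar p]$, and $I^*_z:=I_z(p^*,V(p^*,0),0)\notin\{0,1\}$ for every $z\in\cZ$.
\end{assumption}

The \emph{constant equilibrium} has $p=p^*$, $Z=0$ and $q=q^*:=\widehat q(p^*,0)$. Its value is $Y^*_t=(T-t)f(p^*,0)$ on a finite horizon and $Y^*=f(p^*,0)/r$ on the infinite horizon.

Let $\cC,\cP,\cR$ be the sets where $I^*<0$, $0<I^*<1$ and $I^*>1$. They consist of the insurers that cede fully, retain partially and retain fully, and they are open and closed in $\cZ$. Since $f^L(\cdot,0)$ is strictly increasing near $0$ and constant near $\bar p$, the maximizer is interior. Moreover $\fm(\cP)>0$, since otherwise $f^L(\cdot,0)$ would be affine near $p^*$.

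Define the \emph{frozen game} by replacing $\Pi(I)$ in \eqref{eq:q} with $0$, $I$ and $1$ on $\cC$, $\cP$ and $\cR$, and letting $p$ range over $\R$. Frozen retentions are affine in $(p,Z)$ and strictly increasing in $p$ on $\cP$. The reinsurer's frozen payoff is thus a strictly concave quadratic in $p$, with curvature independent of $Z$. Its maximizer $p^\circ(Z)$ and the resulting retentions $q^\circ(Z)$ are affine in $Z$. The resulting payoffs $F^z(Z)$ are quadratic polynomials in $Z_z$ and finitely many linear averages of $Z$, with coefficients continuous in $z$. Strict concavity also shows that, for fixed $N$, regularity and the partition persist under small changes of the parameters.

\begin{lemma}\label{le:frozen}
In a regular market there are $\delta,C>0$ with the following property. Let $\|Z\|<\infty$, let $p$ maximize $f^L(\cdot,Z)$, and put $Z^\sharp_z=Z_z\mathbf 1_{\{|Z_z|>\delta\}}$. Then
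\[
|p-p^\circ(Z)|\le C\|Z^\sharp\|^2,\qquad
|f^z(p,Z)-F^z(Z)|\le C\big(|Z^\sharp_z|^2+\|Z^\sharp\|^2\big)\quad(z\in\bar\cZ).
\]
If $\sup_z|Z_z|\le\delta$, then $p=p^\circ(Z)$, $\widehat q(p,Z)=q^\circ(Z)$ and $f(p,Z)=F(Z)$.
\end{lemma}
\begin{proof} See Appendix~\ref{a:frozen}. \end{proof}

A \emph{loss index} is a unit vector $n$, identified with the process $-U_t$, where $U_t=n\cdot W_t$. For example, $n=e_0$ gives the common claim shock. In the finite-player game, a vector $n$ in the span of the $\sigma_z$ gives a linear combination of the insurers' unexpected claims. An equilibrium is \emph{driven by} $n$ if every $Z^z_t$ is a multiple of $n$. This allows dependence on the whole path of the index. In the mean field game, every feedback equilibrium is driven by $e_0=1$.

For $\varphi\in C(\bar\cZ)$, write
\begin{equation}\label{eq:A}
F(\varphi n)=F(0)+A(n)\varphi+\cB(\varphi,\varphi),\qquad
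(p^\circ,q^\circ)(\varphi n)=(p^*,q^*)+(\dot p(\varphi),\dot q(\varphi)),
\end{equation}
where $\cB$ is symmetric and bilinear. We extend these maps to complex $\varphi$. By the description of $F$,
\begin{equation}\label{eq:rank}
(A(n)\varphi)_z=-\Lambda_z\varphi_z+\sum_{j=1}^J\mathsf a_j(z)\int\mathsf b_j\varphi\,d\bar\fm
\end{equation}
for real continuous functions $\Lambda,\mathsf a_j,\mathsf b_j$. The nonreal spectrum of $A(n)$ therefore consists of isolated eigenvalues of finite multiplicity. They are the nonreal zeros of
\begin{equation}\label{eq:det}
\mathcal D(\mu)=\det\Big(\delta_{jl}-\int\frac{\mathsf b_j\mathsf a_l}{\mu+\Lambda}\,d\bar\fm\Big)_{j,l\le J}.
\end{equation}
The \emph{critical rate} of the index $n$ is
\[
r_c(n)=\tfrac12\,\omega(n)^2,\qquad \omega(n)=\max\{\Im\mu:\mu\in\operatorname{spec}A(n)\}.
\]

An eigenvector $\varphi$ with a nonreal eigenvalue always moves the controls:
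\begin{equation}\label{eq:moves}
|\dot p(\varphi)|^2+\av{|\dot q(\varphi)|^2}>0 .
\end{equation}
Otherwise \eqref{eq:H} shows that $(A(n)\varphi)_z$ is a real multiple of $\varphi_z$ for $\bar\fm$-almost every $z$. Then $\varphi$ vanishes almost everywhere, and by \eqref{eq:rank} it vanishes everywhere.

\section{Uniqueness, Underwriting Cycles, and Sensitivity}\label{s:cycles}

We begin with a justification of the constant controls used in \cite{HK}.

\begin{theorem}[Uniqueness]\label{th:unique}
In a regular market with $\xi=0$, the constant equilibrium is the only feedback equilibrium on every finite horizon. It is also the only one on the infinite horizon if $r$ is sufficiently large.
\end{theorem}
\begin{proof} See Appendix~\ref{a:unique}. \end{proof}

At low interest rates the conclusion can fail.

\begin{theorem}[Underwriting cycles]\label{th:cycle}
Consider the infinite-horizon game in a regular market, and fix a loss index $n$.
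\begin{enumerate}
\item[(i)] Let $0<r<r_c(n)$. Let $\mu=\alpha+i\omega$ be an eigenvalue of $A(n)$ with $\omega=\omega(n)$, and put $k_0=\omega+\sqrt{\omega^2-2r}$. For every small $\varrho>0$ there are $k,\beta\in\R$ and a $2\pi$-periodic $C^2$ function $y:\R\to C(\bar\cZ)$ such that, for every initial phase $\Phi_0$,
\[
\Phi_t=\Phi_0-k(U_t-\beta t),\quad Y_t=Y^*+y(\Phi_t),\quad Z_t=-ky'(\Phi_t)n,\quad p_t=p^\circ(Z_t)
\]
defines a feedback equilibrium. The pair $(p_t,q_t)$ is a nonconstant periodic function of $\Phi_t$, with mean $(p^*,q^*)$ and amplitude of exact order $\varrho$. As $\varrho\to0$, $(k,\beta)\to(k_0,\alpha)$. The premium itself has amplitude of exact order $\varrho$ if
\begin{equation}\label{eq:visible}
\dot p(\varphi)\ne0\quad\text{for every eigenvector $\varphi$ with eigenvalue $\mu$.}
\end{equation}
\item[(ii)] Let $r>r_c(n)$. There is $\eta>0$ such that the constant equilibrium is the only feedback equilibrium driven by $n$ with $|p_t-p^*|\le\eta$ and $|q^z_t-q^*_z|\le\eta$ for all $t$ and $z$.
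\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{a:cycle}. \end{proof}

The value $\omega^2/2$ has a simple origin. Along an eigenvector with eigenvalue $\mu$, the linearization of \eqref{eq:bsde} weights the future by $e^{-rt}\exp(\mu U_t-\mu^2t/2)$. For real $\mu$ the second factor is a probability density, and discounting removes the influence of distant expectations. For $\mu=\alpha+i\omega$, its modulus has mean $e^{\omega^2t/2}$, which can outgrow the discount factor.

\begin{corollary}\label{co:acf}
In Theorem~\ref{th:cycle}(i), assume \eqref{eq:visible} and let $\Phi_0$ be uniform on $[0,2\pi)$ and independent of $W$. Then the premium is stationary. As $\varrho\to0$, its autocorrelation at each lag $t\ge0$ converges to $e^{-k_0^2t/2}\cos(k_0\alpha t)$.
\end{corollary}
\begin{proof}
The phase is a stationary process on the circle. If $p_t=\sum_j\mathsf p_je^{ij\Phi_t}$, the autocovariance is $2\sum_{j\ge1}|\mathsf p_j|^2e^{-j^2k^2t/2}\cos(jk\beta t)$. Appendix~\ref{a:cycle} shows that $|\mathsf p_1|$ is of exact order $\varrho$ and that $\sum_{j\ge2}|\mathsf p_j|=O(\varrho^2)$.
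\end{proof}

For $\alpha\neq0$ the limit is a damped oscillation, the pattern that the autoregressions of \cite{Venezian,CO} were designed to produce. The same instability is present on finite horizons, where it does not involve multiple equilibria. Write $\|\xi\|_\infty=\sup_z\operatorname{ess\,sup}|\xi^z|$ and
\[
\operatorname{dev}_T(p,q)=\Big(\E\int_0^T\big(|p_t-p^*|^2+\av{|q_t-q^*|^2}\big)dt\Big)^{1/2}.
\]

\begin{theorem}[Sensitivity on finite horizons]\label{th:sens}
Fix a regular market and a loss index $n$.
\begin{enumerate}
\item[(i)] If $r_c(n)>0$, there are a constant $C$ and a process $(p_t,q_t)_{t\ge0}$ with $\operatorname{dev}_1(p,q)>0$ and the following property. For every $T$ there is $\xi$ with $\|\xi\|_\infty\le Ce^{-r_c(n)T}$ for which the feedback equilibrium is unique, is driven by $n$, and has controls $(p_t,q_t)_{t\le T}$.
\item[(ii)] For every $\kappa>r_c(n)$ there are $c,C>0$, independent of $T$, with the following property. If $e^{\kappa T}\|\xi\|_\infty\le c$, then every feedback equilibrium driven by $n$ satisfies $\operatorname{dev}_T(p,q)\le Ce^{\kappa T}\|\xi\|_\infty$.
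\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{a:sens}. \end{proof}

\section{The Critical Rate in Finite-Player and Mean Field Markets}\label{s:markets}

\subsection{Identical Insurers}

Suppose that all insurers have the same parameters $(a,\gamma,\theta,b,v)$. Define
\[
\tau=1-\theta,\quad \nu=v^2/b^2,\quad \rho=\gamma/\gamma_L,\quad
h=\tau+(1-\theta\eps)\nu,\quad M=2h+\rho(1+\eps\nu),
\]
\[
u=h/M,\qquad q=1-u,\qquad x=\rho u,\qquad g=\tau u^2+\theta(1-\eps)\nu q/M .
\]

\begin{proposition}[Closed form]\label{pr:identical}
A finite-player or mean field market of identical insurers is regular, with $q^*=q$, and
\begin{equation}\label{eq:heron}
r_c(e_0)=\frac{b^2}{8\gamma^2}\big[4x\tau-(x+\tau-g)^2\big]_+ .
\end{equation}
Thus $r_c(e_0)>0$ exactly when $\sqrt x,\sqrt\tau,\sqrt g$ are the sides of a nondegenerate triangle. This never happens for $N=1$. For $N\ge2$ and in the mean field game, it happens on a nonempty open set of $\gamma_L$, whatever the insurers' parameters.

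When it happens, \eqref{eq:visible} holds. Moreover, for small $\varrho$, the cycles constructed in Theorem~\ref{th:cycle}(i) satisfy $\int_0^{2\pi}y_z(\phi)\,d\phi<0$ for every player $z\in\bar\cZ$.
\end{proposition}
\begin{proof} See Appendix~\ref{a:identical}. \end{proof}

Averaged over such a cycle, the reinsurer and all insurers have lower continuation values than in the constant equilibrium. By Proposition~\ref{pr:verify}, none of them can gain by departing from the cycle alone.

\subsection{The Number of Insurers}

A heterogeneous finite market has many loss indices, and a positive critical rate for any one of them produces cycles. With three partially retaining insurers, no inequality between the parameters is needed.

\begin{theorem}[One, two and three insurers]\label{th:number}
Consider the finite-player game.
\begin{enumerate}
\item[(i)] If $N=1$, all critical rates vanish. Theorems~\ref{th:cycle}(ii) and~\ref{th:sens}(ii) then hold for all $r,\kappa>0$ and all feedback equilibria, whether or not they are driven by one index.
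\item[(ii)] If $N=2$, there is a nonempty open set of regular markets in which all critical rates vanish, and another in which $r_c(e_0)>0$.
\item[(iii)] For each $N\ge3$ there is a nonzero polynomial $Q_N$ in the parameters $((a_z,\gamma_z,\theta_z,b_z,v_z)_{z\le N},\gamma_L)$ with the following property. Every regular market with $|\cP|\ge3$ and $Q_N\ne0$ has a loss index $n$ in the span of the $\sigma_z$ with $r_c(n)>0$. For this index, every nonreal eigenvalue of $A(n)$ has nonzero real part and satisfies \eqref{eq:visible}. The polynomial $Q_N$ does not vanish identically on $\{\theta_1=\dots=\theta_N=0\}$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{a:number}. \end{proof}

Consequently, Lebesgue-almost every regular market with at least three partially retaining insurers has premium cycles at all sufficiently low positive interest rates. The same is true of almost every such market without relative performance concerns. The index may weight the insurers' claims with different signs.

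The reason for the number three is algebraic. For a hyperplane of indices, the reinsurer's own continuation exposure does not affect its quote, and one eigenvalue of $A(n)$ separates from the rest. With three insurers, the condition that it collide with another eigenvalue is a real cubic equation, which has a solution. Generically, moving off the hyperplane splits the collision into a nonreal pair.

\subsection{Convergence to the Mean Field Game}

\begin{proposition}[Convergence of critical rates]\label{pr:conv}
Suppose that the mean field market is regular. Consider $N$-player markets with the same $\gamma_L$ and $\bar p$, whose types lie in its type space and whose empirical type distributions converge weakly to $\fm$. These markets are regular for large $N$, and their critical rates $r^N_c(e_0)$ converge to the mean field rate $r_c(e_0)$.
\end{proposition}
\begin{proof} See Appendix~\ref{a:conv}. \end{proof}

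In particular, if $0<r<r_c(e_0)$, all sufficiently large markets in the sequence have cycles at that same interest rate.

\section{Numerical Illustrations}\label{s:num}

We evaluate \eqref{eq:heron}; the examples are not calibrations. First take $b=0.7$, $v=0.3$, $\gamma=1$ and $\gamma_L=5$, as in \cite{HK}. The mean field critical rate is $0$ for $\theta=0.5$ and about $0.0018$ for $\theta=0.9$. Stronger relative performance concerns can therefore create cycles.

Next take $b=0.7$, $v=1.4$, $\gamma=1$, $\gamma_L=0.4$ and $\theta=0$. The critical rates are as follows.
\begin{center}
\begin{tabular}{c|cccc}
$N$ & $1$ & $2$ & $10$ & mean field\\ \hline
$r_c(e_0)$ & $0$ & $0.0117$ & $0.0309$ & $0.0376$
\end{tabular}
\end{center}
In the mean field market, $\mu\approx-0.644+0.274i$. At $r=0.02$, the limiting autocorrelation in Corollary~\ref{co:acf} is approximately $e^{-0.107t}\cos(0.298t)$.

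\section{Conclusion}\label{s:concl}

In a regular market, the constant equilibrium of Hu and Kong is the unique feedback equilibrium on each finite horizon. Its robustness is governed by a spectral quantity, which measures both the amplification of distant payments and the interest rate below which small cycles sustain themselves. This quantity vanishes with one insurer. It is generically positive, for some loss index, once three insurers retain partially.

Our cycles have small amplitude, and we do not say which equilibrium a market selects. In the finite-player game, the exact threshold for equilibria driven by several indices at once remains open. Markets with several optimal constant premiums, or with an optimum at a retention threshold, also require a separate analysis.

\appendix

\section{Proofs in Section~\ref{s:model}}

\subsection{Proof of Proposition~\ref{pr:verify}}\label{a:verify}

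Let player $z$ deviate, and let $\tilde f_t$ be the value of $\cH^z$ at $Z_t$ and the controls actually used. By \eqref{eq:q} for an insurer, and by \eqref{eq:bsde} for the reinsurer, $\tilde f_t\le f_t:=f^z(p_t,Z_t)$. Equality holds when there is no deviation.

Put $G=\exp(-(X^z-\theta_z\bar X+Y^z)/\gamma_z)$. The wealth coefficients and $Y$ are bounded, so the running supremum of $G$ has all moments. The stochastic integrals below are therefore martingales. On a finite horizon, It\^o's formula shows that $-G$ has drift $G(\tilde f-f)/\gamma_z\le0$, which proves the claim.

On the infinite horizon, put $w=\big((d^z-\theta_z\av d)/r-Y^z\big)/\gamma_z$. This process is bounded, and it vanishes under the stated dividends. The objective is $-\E\int_0^\infty re^{-rt}G_te^{-w_t}dt$. The process $-\int_0^tre^{-rs}G_se^{-w_s}ds-e^{-rt}G_t$ has drift
\[
e^{-rt}G_t\big[r(1-w_t-e^{-w_t})+(\tilde f_t-f_t)/\gamma_z\big]\le0 .
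\]
If the objective is finite, then $\liminf_{t\to\infty}e^{-rt}\E G_t=0$, so the objective is at most $-G_0$. Without a deviation, $G$ is a martingale and the objective equals $-G_0$. The same argument applies conditionally at any date. \qed

\subsection{Proof of Lemma~\ref{le:frozen}}\label{a:frozen}

By compactness, $I^*$ is bounded away from $\{0,1\}$. Choose a compact interval $\mathcal I$ around $p^*$ and $\delta>0$ such that $I_z(p,V(p,Z),Z)$ lies in the same component of $\R\setminus\{0,1\}$ as $I^*_z$ whenever $p\in\mathcal I$, $\|Z\|\le3\delta$ and $|Z_z|\le\delta$. As $\|Z\|\to0$, $f^L(\cdot,Z)\to f^L(\cdot,0)$ uniformly. After decreasing $\delta$, all maximizers and $p^\circ(Z)$ therefore lie in $\mathcal I$ when $\|Z\|\le3\delta$.

If $\|Z^\sharp\|\ge\delta$, the estimates follow from $|p-p^\circ(Z)|\le C(1+\|Z\|)$ and
\begin{equation}\label{eq:growth}
|f^z|+|F^z|\le C(1+|Z_z|^2+\|Z\|^2).
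\end{equation}
Suppose that $\|Z^\sharp\|<\delta$, so that $\|Z\|\le3\delta$. Let $\chi_z(p)$ be the difference between $\Pi$ and its frozen replacement, both evaluated at $I_z(p,V(p,Z),Z)$. On $\mathcal I$ it vanishes unless $|Z_z|>\delta$. In that case it is $O(1+|Z_z|)$ and has a bounded Lipschitz constant. Its Lipschitz norm on $\mathcal I$, including the supremum norm, is thus at most $C|Z^\sharp_z|^2$.

At a given $p$, the true and frozen retentions differ by
\[
\chi_z+\mathbf 1_{\cP}(z)\,\frac{\theta_zb_z}{D_z}\,\frac{\av{b\chi}}{1-\av{\mathbf 1_{\cP}\theta b^2/D}} .
\]
It follows that the difference $e(p)$ between the reinsurer's true and frozen payoffs has Lipschitz norm at most $C\|Z^\sharp\|^2$ on $\mathcal I$. For a true maximizer $p$, strict concavity of the frozen payoff gives
\[
c\,|p-p^\circ|^2\le e(p)-e(p^\circ)\le C\|Z^\sharp\|^2|p-p^\circ| .
\]
This is the first estimate. If $|Z_z|\le\delta$, the quantities entering $\cH^z$ in the two games are bounded and differ by $O(\|Z^\sharp\|^2)$, which gives the second. If $|Z_z|>\delta$, it follows from \eqref{eq:growth}. Finally, $Z^\sharp\equiv0$ implies $\chi\equiv0$, which proves the last assertion. \qed

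\section{Proofs in Section~\ref{s:cycles}}

We first establish two estimates. Call an equilibrium \emph{small} if $|Z^z_t|\le\delta/2$ for all $z$ and $t$. We write $\E_s$ for conditional expectation at time $s$.

\begin{lemma}\label{le:energy}
Let $(\Delta Y,\Delta Z)$ be the difference between an equilibrium and a small equilibrium with the same $r$. Their terminal values may differ. There are $K,C,\delta_1>0$, independent of $r$ and the horizon, such that the following hold for $s\le t$.
\begin{enumerate}
\item[(a)] $\|\Delta Y_s\|_\infty\le e^{-r(t-s)}\|\Delta Y_t\|_\infty+K\int_0^{t-s}e^{-r\ell}d\ell$. If the small equilibrium is the constant one, and the controls of the other are uniformly within $\eta$ of $(p^*,q^*)$, then $K$ may be replaced by $C\eta$.
\item[(b)] If $t-s\le1$ and $\|\Delta Y\|_\infty\le y\le\delta_1$ on $[s,t]$, then for every $z$,
\[
\E_s\int_s^t|\Delta Z^z|^2\le Cy^2,\qquad \E_s\Big(\int_s^t|\Delta Z^z|^2\Big)^2\le Cy^4,
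\]
and $\|\Delta Y_s\|_\infty\le e^{-r(t-s)}\|\Delta Y_t\|_\infty+C(\sqrt{t-s}+y)y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The controls are bounded. Expanding the squares in \eqref{eq:H}, the difference of the generators therefore has the form
\[
\Delta f^z=\mathsf c_t-\mathsf e_t\cdot\Delta Z^z-|\Delta Z^z|^2/(2\gamma_z),
\]
with $\mathsf e$ bounded and $|\mathsf c|\le K$. In the special case, $\mathsf c_t=\cH^z(p_t,q_t,0)-\cH^z(p^*,q^*,0)=O(\eta)$. Since $\Delta Y^z$ is bounded, taking conditional expectations in its equation from any stopping time shows that $\int\Delta Z^z\cdot dW$ is a BMO martingale on bounded intervals. The stochastic exponential of a continuous BMO martingale is a uniformly integrable martingale \cite[Theorem~2.3]{Kazamaki}. Girsanov's theorem thus removes the drift $(\mathsf e+\Delta Z^z/(2\gamma_z))\cdot\Delta Z^z$. Under the new measure the drift of $\Delta Y^z$ is $r\Delta Y^z-\mathsf c$, which gives (a).

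(b) For the first equilibrium, $|Z^\sharp|\le2|\Delta Z|$. Lemma~\ref{le:frozen} and the quadratic form of $F$ give
\begin{equation}\label{eq:df}
|\Delta f^z|\le C\big(|\Delta Z^z|+\|\Delta Z\|+|\Delta Z^z|^2+\|\Delta Z\|^2\big).
\end{equation}
Put $S_z=\E_s\int_s^t|\Delta Z^z|^2$ and $S=\int S_z\,d\bar\fm$. These are almost surely finite. It\^o's formula for $(\Delta Y^z)^2$ and Young's inequality give, for small $\delta_1$,
\[
S_z\le y^2+2y\,\E_s\int_s^t|\Delta f^z|\le Cy^2+\tfrac14(S_z+S).
\]
Since $\bar\fm$ has mass $2$, integration gives $S\le Cy^2$, and then $S_z\le Cy^2$. The same bound holds from every starting time in $[s,t]$. The second moment bound follows from the identity $(\int_s^t\psi)^2=2\int_s^t\psi_\ell(\int_\ell^t\psi)\,d\ell$ by conditioning. The last estimate follows from the equation for $\Delta Y$, \eqref{eq:df} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{le:spectral}
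Let $\kappa>r_c(n)$. Consider an equilibrium with $DF(0)Z_t=A(n)(n\cdot Z_t)$, which holds if it is driven by $n$. Put $\widehat Y=Y-Y^*$, and suppose that $\|\widehat Y\|_\infty\le\delta_1$ on $[s,t]$. Let $y_j$ be the supremum of $\|\widehat Y\|_\infty$ on $[s+j,s+j+1]\cap[s,t]$. Then
\[
\|\widehat Y_s\|_\infty\le Ce^{(\kappa-r)(t-s)}\|\widehat Y_t\|_\infty+C\sum_{0\le j<t-s}e^{(\kappa-r)j}y_j^2,
\]
where $C$ depends only on the market, $n$ and $\kappa$.
\end{lemma}

\begin{proof}
Write $A=A(n)$. By Lemma~\ref{le:frozen},
\[
d\widehat Y=\big(r\widehat Y-A(n\cdot Z)-G\big)dt+Z\cdot dW,\qquad |G^z|\le C(|Z^z|^2+\|Z\|^2).
\]
Take a rectangular contour in $\{|\Im\mu|\le\sqrt{2\kappa}\}$ that encloses the spectrum of $A$ and the range of $-\Lambda$. For $\mu$ on the contour, \eqref{eq:rank} reduces the inversion of $\mu-A$ to a linear system with determinant $\mathcal D(\mu)\ne0$. Solving this system gives
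\[
((\mu-A)^{-1}\varphi)_z=\int\varphi\,d\lambda_{\mu,z},\qquad |\lambda_{\mu,z}|\le C(\delta_z+\bar\fm),
\]
for complex measures $\lambda_{\mu,z}$. The same algebra shows that $\int A\varphi\,d\lambda_{\mu,z}=\mu\int\varphi\,d\lambda_{\mu,z}-\varphi_z$ for every integrable $\varphi$.

For $\ell\ge s$, let $\mathcal E_\ell=\exp\big(\mu(U_\ell-U_s)-(\mu^2/2+r)(\ell-s)\big)$. The stochastic Fubini theorem and the product rule yield
\[
\int\widehat Y_s\,d\lambda_{\mu,z}
=\E_s\Big[\mathcal E_t\int\widehat Y_t\,d\lambda_{\mu,z}
+\int_s^t\mathcal E_\ell\Big(\int G_\ell\,d\lambda_{\mu,z}-n\cdot Z^z_\ell\Big)d\ell\Big].
\]
The stochastic integrals have mean zero because $\sup_{[s,t]}|\mathcal E|$ is square integrable. Now integrate in $\mu$ around the contour. The left side gives $2\pi i\,\widehat Y^z_s$. The term containing $n\cdot Z^z$ is entire in $\mu$ and contributes nothing.

On the contour, $\E_s|\mathcal E_\ell|\le e^{(\kappa-r)(\ell-s)}$, which bounds the terminal term. On the $j$th unit interval, the supremum of $|\mathcal E_\ell/\mathcal E_{s+j}|$ has a bounded conditional second moment. Conditioning at $s+j$ and using Cauchy--Schwarz and Lemma~\ref{le:energy}(b), we bound the contribution of that interval by $Ce^{(\kappa-r)j}y_j^2$.
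\end{proof}

\subsection{Proof of Theorem~\ref{th:unique}}\label{a:unique}

We prove more generally that, on a finite horizon, \emph{a small equilibrium is the only equilibrium with its terminal value}. Suppose that $\Delta Y_t=0$, and let $y$ be the supremum of $\|\Delta Y\|_\infty$ on $[(t-\ell)_+,t]$. Lemma~\ref{le:energy}(a) gives $y\le K\ell$. For small $\ell$, part (b) gives $y\le C(\sqrt\ell+K\ell)y$, and hence $y=0$. The step $\ell$ does not depend on $t$, so backward induction from $T$ gives $\Delta Y=0$ and $\Delta Z=0$. The controls agree by Lemma~\ref{le:frozen}.

On the infinite horizon, let $y=\sup_t\|Y_t-Y^*\|_\infty$. Part (a) with $t\to\infty$ gives $y\le K/r$. For large $r$, part (b) with $t-s=1/r$ gives $y\le\big(e^{-1}+C(r^{-1/2}+K/r)\big)y$. Hence $y=0$. \qed

\subsection{Proof of Theorem~\ref{th:cycle}}\label{a:cycle}

\emph{Part (i), reduction.} Write $A=A(n)$ and $\zeta=ky'$. By It\^o's formula, \eqref{eq:A} and Lemma~\ref{le:frozen}, it suffices to find a periodic solution, with $\zeta$ uniformly small, of
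\[
\tfrac12k^2y''+\beta\zeta-ry-A\zeta+\cB(\zeta,\zeta)=0 .
\]
For the Fourier coefficients this means $y_j=\zeta_j/(ijk)$ for $j\ne0$, $y_0=\cB(\zeta,\zeta)_0/r$, and
\begin{equation}\label{eq:fourier}
(\lambda_j-A)\zeta_j+\cB(\zeta,\zeta)_j=0,\qquad
\lambda_j=\beta+i\Big(\frac{jk}{2}+\frac r{jk}\Big),\qquad j\ge1 .
\end{equation}
We work in the Banach space of real, mean-zero $\zeta$ with norm $\sum_j\|\zeta_j\|_\infty$. The map $\cB$ is bounded for this norm.

The function $k/2+r/k$ equals $\omega$ at $k_0$. It has positive derivative on $[k_0,\infty)$, because $k_0^2>2r$. Hence $\lambda:=\lambda_1$ is a local coordinate for $(k,\beta)$ near $(k_0,\alpha)$, where it equals $\mu$. Let $\lambda$ range over a small closed disc $\mathbb D$ centered at $\mu$ that contains no other spectral point. For $j\ge2$, $\Im\lambda_j$ stays uniformly above $\omega$, so $\|(\lambda_j-A)^{-1}\|\le C/j$.

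Let $\mathcal V$ be the generalized eigenspace of $\mu$, with dimension $m$ and spectral projection $\mathsf P$. Write
\[
\zeta(\phi)=2\Re(we^{i\phi})+\chi(\phi),\qquad w\in\mathcal V,\quad \mathsf P\chi_1=0 .
\]
For small $w$, the contraction principle solves all of \eqref{eq:fourier} except the $\mathcal V$-component of the equation for $j=1$. The solution $\chi(w,\lambda)$ is continuous and is $O(|w|^2)$ uniformly on $\mathbb D$. The remaining equation is
\begin{equation}\label{eq:reduced}
(\lambda-A)w+R(w,\lambda)=0,\qquad R(w,\lambda)=\mathsf P\,\cB(\zeta,\zeta)_1=O(|w|^2).
\end{equation}
Translation invariance in $\phi$ and uniqueness of $\chi$ give $R(e^{i\phi}w,\lambda)=e^{i\phi}R(w,\lambda)$.

\emph{Solution of the reduced equation.} Restrict to $|w|=\varrho$ with $\varrho$ small. By equivariance, the left side of \eqref{eq:reduced} is a section of a complex vector bundle of rank $m$ over $\mathbb{CP}^{m-1}\times\mathbb D$, a manifold of real dimension $2m$. For $\lambda\in\partial\mathbb D$, we have $|(\lambda-A)w|\ge c\varrho>|R|$.

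The signed number of zeros of such a section, its relative Euler number, is invariant under homotopies without zeros on the boundary. Deform the section to $(\lambda-A')w$, where $A'$ is close to $A|_{\mathcal V}$ and has $m$ distinct eigenvalues. This section has exactly $m$ zeros. They are nondegenerate and have positive sign, since the section is holomorphic in affine charts. The Euler number is therefore $m\ne0$, and \eqref{eq:reduced} has a solution with $|w|=\varrho$. For $m=1$ this is a winding number argument.

By \eqref{eq:fourier}, $\sum_j|j|\|\zeta_j\|_\infty<\infty$, so $y$ is $C^2$. By \eqref{eq:reduced}, $(\lambda-A)w/\varrho\to0$ as $\varrho\to0$. Thus $\lambda\to\mu$, and every limit point of $w/\varrho$ is an eigenvector. The first Fourier coefficient of $(p,q)$ is $-(\dot p(w),\dot q(w))+O(\varrho^2)$, and the higher ones have total size $O(\varrho^2)$. The amplitude statements follow from \eqref{eq:moves} and \eqref{eq:visible}.

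\emph{Part (ii).} Choose $\kappa\in(r_c(n),r)$ and let $y=\sup_t\|\widehat Y_t\|_\infty$. Lemma~\ref{le:energy}(a) gives $y\le C\eta/r$. Letting $t\to\infty$ in Lemma~\ref{le:spectral} gives $y\le Cy^2/(1-e^{\kappa-r})$. For small $\eta$, this forces $y=0$. \qed

\subsection{Proof of Theorem~\ref{th:sens}}\label{a:sens}

\emph{Part (i).} Write $A=A(n)$, and let $A\varphi=(\alpha+i\omega)\varphi$ with $\varphi\ne0$ and $\omega=\omega(n)$. Put
\[
w_t=\exp\big(-\omega^2t/2-i\omega(U_t-\alpha t)\big).
\]
We seek $\widehat Y_t=\sum_{j+l\ge1}y_{jl}w_t^j\bar w_t^l$, where $j,l\ge0$ and $y_{lj}=\bar y_{jl}$. Its exposure is $Z_t=\zeta(w_t)n$, where the series $\zeta$ has coefficients $-i(j-l)\omega y_{jl}$. By It\^o's formula, the frozen equation with $r=0$ holds if
\[
\mathcal L_{jl}y_{jl}+\cB(\zeta,\zeta)_{jl}=0,\qquad
\mathcal L_{jl}=-\tfrac12\omega^2N_{jl}+i(j-l)\omega(\alpha-A),\qquad N_{jl}=j+l+(j-l)^2 .
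\]
Note that $\mathcal L_{10}\varphi=0$. Let $j+l\ge2$. If $j=l$, then $\mathcal L_{jl}$ is the scalar $-\omega^2N_{jl}/2$. Otherwise,
\[
\mathcal L_{jl}=i(j-l)\omega(\lambda-A),\qquad
\lambda=\alpha+\frac{i\omega N_{jl}}{2(j-l)},\qquad |\Im\lambda|\ge\tfrac32\omega .
\]
In both cases $\|\mathcal L_{jl}^{-1}\|\le C/N_{jl}$.

Fix $y_{10}=\varrho\varphi$ with $\varrho$ small. The contraction principle in the norm $\sum N_{jl}\|y_{jl}\|_\infty$ gives the higher coefficients, with total norm $O(\varrho^2)$. Since $|w_t|\le1$, this norm justifies applying It\^o's formula term by term. For small $\varrho$, the process $Y^*+\widehat Y$ is a small equilibrium on each $[0,T]$, with terminal value $\xi=\widehat Y_T$ and $\|\xi\|_\infty\le Ce^{-\omega^2T/2}$. It is unique by Appendix~\ref{a:unique}.

Its controls do not depend on $T$. They differ from $(p^*,q^*)$ by $2\varrho\Re\big(-i\omega w_t(\dot p(\varphi),\dot q(\varphi))\big)+O(\varrho^2)$. The argument of $w_t$ has a density for $t>0$, so \eqref{eq:moves} gives $\operatorname{dev}_1(p,q)>0$ for small $\varrho$.

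\emph{Part (ii).} By Theorem~\ref{th:unique} we may assume that $\xi\ne0$. Put $S(t)=\sup_{t\le s\le T}e^{-\kappa(T-s)}\|\widehat Y_s\|_\infty$. By Lemma~\ref{le:energy}(a), $S$ is continuous, and $S(T)=\|\xi\|_\infty$. As long as $e^{\kappa T}S(t)\le\delta_1$, Lemma~\ref{le:spectral} and the convergence of $\sum_je^{-\kappa j}$ give
\[
S(t)\le C_1\|\xi\|_\infty+C_1e^{\kappa T}S(t)^2
\]
with $C_1\ge1$. If $2C_1e^{\kappa T}\|\xi\|_\infty<\min\{\delta_1,1/(2C_1)\}$, then $S$ cannot reach $2C_1\|\xi\|_\infty$. Summing Lemma~\ref{le:energy}(b) over unit intervals gives $\E\int_0^T\|Z_t\|^2dt\le Ce^{2\kappa T}\|\xi\|_\infty^2$. Lemma~\ref{le:frozen} and the boundedness of $p$ give $|p_t-p^*|\le C\|Z_t\|$. Then \eqref{eq:q} gives $\av{|q_t-q^*|^2}\le C\|Z_t\|^2$. \qed

\section{Proofs in Section~\ref{s:markets}}

For $Z=\varphi e_0$, the two variance terms in \eqref{eq:H} are, in both versions of the game,
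\begin{equation}\label{eq:var}
(q_zb_z-\theta_z\av{qb}+\varphi_z)^2+(1-2\theta_z\eps)q_z^2v_z^2+\eps\theta_z^2\av{q^2v^2},
\qquad (\av{ub}+\varphi_L)^2+\eps\av{u^2v^2}.
\end{equation}

\subsection{Proof of Proposition~\ref{pr:identical}}\label{a:identical}

Measure $Z$ in units of $b$, and measure payoffs and the spread $s=p-a$ in units of $b^2/\gamma$. This reduces the problem to $b=\gamma=1$ and divides $A$ by $b/\gamma$.

At $Z=0$, a common cession $\bar u\in(0,1)$ corresponds to $s=h(1-\bar u)$ and gives the reinsurer $h\bar u-M\bar u^2/2$. The objective is increasing in $p$ under full cession and is zero under full retention. Its unique maximizer thus corresponds to $\bar u=u\in(0,\frac12)$, and the market is regular.

\emph{Linearization.} For later use, take $Z=\varphi n$ with any index $n$. Put $c_z=\sigma_z\cdot n$, $\bar c=\av c$ and $\bar w=\av{c\varphi}$. The frozen equations, including the reinsurer's first-order condition, are
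\[
(h+\theta)q_z=s+\theta(1-\bar u)-c_z\varphi_z,\qquad s=h(1-\bar u)+\bar w,\qquad
M\bar u=h+\bar w-\rho\bar c\varphi_L .
\]
Let $\nu_1=(1-2\theta\eps+\eps\theta^2)\nu>0$. By \eqref{eq:H} and \eqref{eq:var}, an insurer's payoff has the following derivatives at the constant equilibrium.
\begin{itemize}
\item In $\varphi_z$, at fixed controls: $-q(c_z-\theta\bar c)$.
\item In $q_z$, at fixed averages and spread: $hq-\tau q-(1-2\theta\eps)\nu q=\theta\eps\nu q$.
\item In $s$, at fixed retentions: $-\tau u$.
\item In the common cession, along $s=h(1-\bar u)$: $\tau h(u-q)+(\tau^2+\nu_1)q=Mg$.
\end{itemize}
Combining them, and using the envelope theorem for the reinsurer, we obtain
\begin{equation}\label{eq:Aid}
\begin{aligned}
(A\varphi)_z&=-q(c_z-\theta\bar c)\varphi_z-\frac{\theta\eps\nu q}{h+\theta}(c_z\varphi_z-\bar w)-\tau u\bar w+g(\bar w-\rho\bar c\varphi_L),\\
(A\varphi)_L&=u\bar w-x\bar c\varphi_L .
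\end{aligned}
\end{equation}

For $n=e_0$ we have $c\equiv1$. On vectors with $\av\varphi=\varphi_L=0$, the operator $A$ is a real scalar. On vectors that are constant across insurers, it is the matrix
\[
\begin{pmatrix}g-\tau&-\rho g\\ u&-x\end{pmatrix},
\qquad\text{with characteristic polynomial }\ \mu^2+(x+\tau-g)\mu+x\tau .
\]
This proves \eqref{eq:heron}. The roots are nonreal exactly when $|\sqrt x-\sqrt\tau|<\sqrt g<\sqrt x+\sqrt\tau$.

\emph{Occurrence.} If $N=1$, then $g=\tau u^2$ and $x=\tau(1-2u)$, so $\sqrt x+\sqrt g<\sqrt\tau$. If $\eps<1$, then $x$ increases with $\rho$ from $0$ to $h/(1+\eps\nu)>\tau$, while $g$ is positive and tends to $0$. The inequality $\sqrt g>|\sqrt x-\sqrt\tau|$ holds where $x=\tau$, and it fails at some first larger value of $\rho$. Just below that value, both triangle inequalities hold.

\emph{Premium and values.} For a nonreal root $\mu$, the eigenspace is spanned by $\varphi_z=M(\mu+x)$, $\varphi_L=h$. The corresponding change in cession is $\mu$. Hence $\dot p(\varphi)=(M-h)\mu+Mx\ne0$.

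In the symmetric frozen game,
\[
F^L=\tfrac12(M\bar u^2-\rho\varphi_L^2),\qquad
F^z=-\tau\bar us-\tfrac12(\tau(1-\bar u)+\varphi_z)^2-\tfrac12\nu_1(1-\bar u)^2 .
\]
Using $|\mu|^2=x\tau$, $|\mu+x|^2=xg$ and $M^2g\ge\tau h^2$, we find
\begin{align*}
2\cB(\varphi,\bar\varphi)_L&=M|\mu|^2-\rho h^2=\rho h(\tau-h)<0,\\
2\cB(\varphi,\bar\varphi)_z&=-M^2|\mu+x|^2+(2\tau h-\tau^2-\nu_1)|\mu|^2\le-x\tau\big((h-\tau)^2+\nu_1\big)<0 .
\end{align*}
In Appendix~\ref{a:cycle}, $w$ is a multiple of $\varphi$, and the mean of $y$ is $2\cB(w,\bar w)/r+O(\varrho^3)$. All its components are negative for small $\varrho$. \qed

\subsection{Proof of Theorem~\ref{th:number}}\label{a:number}

Define $A(n)\varphi=DF(0)(\varphi n)$ for all vectors $n$. By \eqref{eq:H} and \eqref{eq:q}, this matrix depends on $n$ only through $c=(\sigma_z\cdot n)_{z\le N}$, and does so linearly. The $\sigma_z$ are linearly independent, so every $c\in\R^N$ comes from a vector in their span. Normalizing that vector multiplies $A$ by a positive number.

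\emph{Part (i).} Every $A(n)$ is a real multiple of $A(e_0)$, whose spectrum is real by Proposition~\ref{pr:identical}. For $n=\sigma_1/|\sigma_1|$, we have $DF(0)Z=A(n)(n\cdot Z)$ for all $Z$. Lemma~\ref{le:spectral} therefore applies to every equilibrium, and this lemma is the only place where the restriction to one index was used.

\emph{Part (ii).} The second open set is given by Proposition~\ref{pr:identical} and continuity. For the first, take identical insurers with $b=\gamma=\rho=\theta=1$ and $\nu=2$. The instantaneous game, its regularity and \eqref{eq:Aid} remain valid at $\theta=1$ when $N=2$. Here $h=1$, $M=4$, $u=x=1/4$ and $g=3/16$.

Write $c=(\bar c+t,\bar c-t)$. In the coordinates $\big((\varphi_1+\varphi_2)/2,\,(\varphi_1-\varphi_2)/2,\,\varphi_L\big)$,
\[
16A=\begin{pmatrix}3\bar c&-9t&-3\bar c\\-18t&-6\bar c&0\\4\bar c&4t&-4\bar c\end{pmatrix}.
\]
For $\bar c=1$, the characteristic polynomial of this matrix is $\mu(\mu+1)(\mu+6)-54t^2(3\mu+16)$. It has three distinct real roots. This is clear for $t=0$, and for $t\neq0$ the polynomial is positive at $-6$ and negative at $-1$. For $\bar c=0$ the polynomial is $\mu^3-162t^2\mu$. Thus the eigenvalues are real and distinct for every $c$ on the unit circle. By compactness this persists for all nearby parameters, including an open set with $\theta_1,\theta_2<1$.

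\emph{Part (iii).} There are finitely many partitions $(\cC,\cP,\cR)$, so we may fix one and multiply the resulting polynomials at the end. Relabel so that $\{1,2,3\}\subset\cP$. The coefficients of the frozen game are rational functions of the parameters.

\emph{Step 1: a block of order four.} Take $c_j=0$ for $j>3$ and regard $c$ as an element of $\R^3$. For $j>3$, $\varphi_j$ affects no control and enters only row $j$ of $A$. The nonreal eigenvalues of $A$ are therefore those of its block on $\{1,2,3,L\}$, and the corresponding eigenvectors do not vanish on this block.

With $\varphi'=(\varphi_1,\varphi_2,\varphi_3)$, we can write
\[
\dot p(\varphi)=\pi^\top\varphi'+(\mathsf g\cdot c)\varphi_L,\qquad
(A\varphi)'=A_0\varphi'+\mathsf k\,\dot p(\varphi),\qquad
(A\varphi)_L=\mathsf m^\top\varphi'-\lambda\varphi_L .
\]
Here $A_0$ is the insurers' linearization at a fixed premium, and $\mathsf k_i=\partial_pf^i(p^*,0)$. The last row has no premium term because $\partial_pf^L(p^*,0)=0$. The quantities $A_0,\pi,\mathsf m,\lambda$ are linear in $c$, while $\mathsf k$ and $\mathsf g$ do not depend on $c$. Moreover $\mathsf g_i=\partial_p\widehat q_i/(N\gamma_L|\partial_p^2f^L|)>0$. The characteristic polynomial of the block is
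\begin{equation}\label{eq:char}
H(\mu,c)=(\mu+\lambda)H_1-(\mathsf g\cdot c)H_2,
\end{equation}
where $H_1=\det(\mu-A_0-\mathsf k\pi^\top)$ and $H_2=\mathsf m^\top\operatorname{adj}(\mu-A_0)\mathsf k$. Put also $H_0=\det(\mu-A_0)$. Consider three conditions.
\begin{enumerate}
\item[(G1)] The cubic forms $H_1(-\lambda(c),c)$ and $H_2(-\lambda(c),c)$ on the plane $\mathsf g\cdot c=0$ have nonzero resultant.
\item[(G2)] The resultant in $\mu$ of $H$ and $H_0$ is not the zero polynomial in $c$.
\item[(G3)] The product $\prod_{i<j}(\mu_i+\mu_j)$ over the roots of $H$ is not the zero polynomial in $c$.
\end{enumerate}

\emph{Step 2: these conditions suffice.} A real cubic form on a plane has a nontrivial real zero. Choose $c^0\ne0$ with $\mathsf g\cdot c^0=0$ and $H_1(\mu_0,c^0)=0$, where $\mu_0=-\lambda(c^0)$. By \eqref{eq:char}, $\mu_0$ is a root of $H(\cdot,c^0)$ of some order $j\ge2$. By (G1),
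\[
\partial_tH(\mu_0,c^0+t\mathsf g)\big|_{t=0}=-|\mathsf g|^2H_2(\mu_0,c^0)\ne0 .
\]
By the implicit function theorem, the equation $H(\mu,c^0+t\mathsf g)=0$ is locally equivalent to $t=\pm\psi(\mu)^j$. Here $\psi$ is conformal near $\mu_0$, vanishes at $\mu_0$, and is real on the real axis. Taking $\psi(\mu)=se^{i\pi/j}$ with small $s>0$ gives a real $t$ and a nonreal $\mu$.

The set of $c\in\R^3$ for which $H$ has a nonreal root is thus nonempty, and it is open. Choose $c$ in this set at which the polynomials in (G2) and (G3) do not vanish. By (G3), no nonreal root is purely imaginary. Suppose that an eigenvector with nonreal eigenvalue $\mu$ has $\dot p(\varphi)=0$. Then $A_0\varphi'=\mu\varphi'$, so $\varphi'=0$ by (G2). The last row gives $\varphi_L=0$, a contradiction. Hence \eqref{eq:visible} holds.

\emph{Step 3: a test point.} Each condition follows from the nonvanishing of a rational function of the parameters. It suffices to verify the conditions at one point with $\theta=0$ where the frozen formulas are defined. That point need not be an admissible market.

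Take $\theta_i=b_i=0$ and $v_i=1$ for all $i$, $\gamma_L=1/N$, $\gamma_3=1/2$, and $\gamma_i=1$ for $i\ne3$. For $i\in\cP$, the frozen cession is $u_i=1-\gamma_i(p-a_i)+c_i\varphi_i$, and
\begin{equation}\label{eq:foc}
N\partial_pf^L=\sum_{i\le N}u_i-\sum_{i\in\cP}\gamma_i(p-a_i-u_i)+N\varphi_L\sum_{i\le3}\gamma_ic_i .
\end{equation}
From now on, evaluate $u_i$ at $\varphi=0$ and put $l_i=p-a_i=(1-u_i)/\gamma_i$ for $i\in\cP$. Fix $p$ and choose the $a_i$ so that
\[
u_i=l_i=\frac1{1+\gamma_i}\quad(i\in\cP\setminus\{1\}),\qquad
u_1=\frac13\Big(1-|\cC|-\sum_{i\in\cP\setminus\{1\}}u_i\Big).
\]
Then \eqref{eq:foc} vanishes, so $p$ is the frozen optimum. Since $u_2=1/2$ and $u_3=2/3$, we have $u_1<0<l_1$.

Differentiation gives $A_0=-\operatorname{diag}(l_ic_i)$, $\mathsf k_i=-u_i$, and $\pi_i=\hat\pi_ic_i$ with $\hat\pi_i>0$. The vector $\mathsf g$ is a positive multiple of $(\gamma_1,\gamma_2,\gamma_3)$. Also $\mathsf m_i=(l_i-u_i)c_i/N$, so $\mathsf m=(\hat mc_1,0,0)$ with $\hat m>0$. With $x_i=u_ic_i$ and $w_i=\mu+l_ic_i$, we obtain
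\[
\lambda=x_1+x_2+x_3,\quad H_0=w_1w_2w_3,\quad
H_1=H_0+\sum_i\hat\pi_ix_i\prod_{j\ne i}w_j,\quad H_2=-\hat m\,x_1w_2w_3 .
\]

For (G1), the plane is $x_1/u_1+2x_2+\frac34x_3=0$. At $\mu=-\lambda$,
\[
w_1=(l_1/u_1)x_1-\lambda,\qquad w_2=-(x_1+x_3),\qquad w_3=-(x_1+x_2).
\]
Up to scale, $H_2$ has three complex zeros on the plane, and $H_1$ vanishes at none of them.
\begin{itemize}
\item At $x=(0,3,-8)$, $H_1=5(-24-9\hat\pi_2-64\hat\pi_3)\ne0$.
\item At $x=(1,t,-1)$, the plane forces $t>0$. Then $w_1,w_3<0$ and $H_1=\hat\pi_2tw_1w_3\ne0$.
\item At $x=(1,-1,t)$, again $t>0$. Then $w_1,w_2<0$ and $H_1=\hat\pi_3tw_1w_2\ne0$.
\end{itemize}

For (G2), the resultant is $\pm\prod_iH(-l_ic_i,c)$, and
\[
H(-l_ic_i,c)=x_i\prod_{j\ne i}(l_jc_j-l_ic_i)\,
\big[\hat\pi_i(\lambda-l_ic_i)+\mathbf 1_{\{i=1\}}\hat m\,\mathsf g\cdot c\big].
\]
Every factor is a nonzero linear form. In the bracket, the coefficient of $c_2$ is positive for $i=1,3$, and that of $c_3$ is positive for $i=2$.

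For (G3), take $c=(0,1,1)$. The roots of $H$ are $0$, $-\lambda<0$, and the eigenvalues of $-\operatorname{diag}(l_2,l_3)-(u_2,u_3)^\top(\hat\pi_2,\hat\pi_3)$. This matrix has negative trace and positive determinant. Hence no two roots sum to zero.

Thus the resultant in (G1), and one coefficient of each polynomial in (G2) and (G3), are rational functions that are defined and nonzero at the test point. We take for $Q_N$ the product of their numerators and denominators over all partitions. No factor vanishes identically on $\{\theta=0\}$, so neither does $Q_N$. \qed

\subsection{Proof of Proposition~\ref{pr:conv}}\label{a:conv}

Under the stated hypotheses, $V^N(\cdot,0)$ and $f^{L,N}(\cdot,0)$ converge uniformly to their mean field counterparts. This is \cite[Propositions~4.2 and~4.5]{HK} on a compact interval containing all retention thresholds. Outside that interval, all insurers cede fully or all retain fully, and the convergence is immediate.

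Hence all maximizers tend to $p^*$. For large $N$, on a fixed interval around $p^*$, every type has the same retention status as in the mean field equilibrium. The empirical mass of $\cP$ tends to $\fm(\cP)>0$, so the objective is strictly concave on that interval. The $N$-player market is therefore regular.

Differentiating the frozen game with the help of \eqref{eq:var} gives representations \eqref{eq:rank} for $A^N(e_0)$ with $J$ independent of $N$. Their coefficients are rational expressions in $\eps$, the type coordinates, the continuous indicators of $\cC,\cP,\cR$, and empirical averages of such expressions. The denominators stay away from zero. The coefficients therefore converge uniformly to the mean field coefficients.

It follows that the operators are uniformly bounded and that the determinants \eqref{eq:det} converge locally uniformly on the upper half-plane. The limit $\mathcal D$ is not identically zero, since it tends to $1$ at infinity. By Hurwitz's theorem, the zeros of $\mathcal D$ in that half-plane are limits of zeros of $\mathcal D^N$, and the latter have no other limit points there. Thus $\omega^N(e_0)\to\omega(e_0)$. \qed

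\begin{thebibliography}{99}\small

\bibitem{ABG} M.~F. Atiyah, R.~Bott and L.~G{\aa}rding. Lacunas for hyperbolic differential operators with constant coefficients I. \emph{Acta Mathematica}, 124:109--189, 1970.

\bibitem{BTW} P.~Bacchetta, C.~Tille and E.~van Wincoop. Self-fulfilling risk panics. \emph{American Economic Review}, 102:3674--3700, 2012.

\bibitem{Bai} Y.~Bai, Z.~Zhou, H.~Xiao, R.~Gao and F.~Zhong. A hybrid stochastic differential reinsurance and investment game with bounded memory. \emph{European Journal of Operational Research}, 296:717--737, 2022.

\bibitem{BH} T.~Ba\c{s}ar and A.~Haurie. Feedback equilibria in differential games with structural and modal uncertainties. In \emph{Advances in Large Scale Systems}, vol.~1. JAI Press, 1984.

\bibitem{BCS} A.~Bensoussan, S.~Chen and S.~P. Sethi. Feedback Stackelberg solutions of infinite-horizon stochastic differential games. In \emph{Models and Methods in Economics and Management Science}. Springer, 2014.

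\bibitem{Boyer} M.~M. Boyer, E.~Jacquier and S.~Van Norden. Are underwriting cycles real and forecastable? \emph{Journal of Risk and Insurance}, 79:995--1015, 2012.

\bibitem{BS} A.~Bressan and W.~Shen. Semi-cooperative strategies for differential games. \emph{International Journal of Game Theory}, 32:561--593, 2004.

\bibitem{Calvet} L.~E. Calvet. Incomplete markets and volatility. \emph{Journal of Economic Theory}, 98:295--338, 2001.

\bibitem{CS} D.~Cass and K.~Shell. Do sunspots matter? \emph{Journal of Political Economy}, 91:193--227, 1983.

\bibitem{CDLP} B.~Chen, J.~Dhaene, C.~Liu and S.~Pang. Robust investment-driven insurance pricing and liquidity management. arXiv:2603.18962, 2026.

\bibitem{ChenShen} L.~Chen and Y.~Shen. On a new paradigm of optimal reinsurance: a stochastic Stackelberg differential game between an insurer and a reinsurer. \emph{ASTIN Bulletin}, 48:905--960, 2018.

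\bibitem{CR} M.~G. Crandall and P.~H. Rabinowitz. The Hopf bifurcation theorem in infinite dimensions. \emph{Archive for Rational Mechanics and Analysis}, 67:53--72, 1977.

\bibitem{CO} J.~D. Cummins and J.~F. Outreville. An international analysis of underwriting cycles in property-liability insurance. \emph{Journal of Risk and Insurance}, 54:246--262, 1987.

\bibitem{Gron} A.~Gron. Capacity constraints and cycles in property-casualty insurance markets. \emph{RAND Journal of Economics}, 25:110--127, 1994.

\bibitem{HKR} D.~Henriet, N.~Klimenko and J.-C. Rochet. The dynamics of insurance prices. \emph{Geneva Risk and Insurance Review}, 41:2--18, 2016.

\bibitem{HK} R.~Hu and B.~Kong. Endogenous reinsurance pricing in large competitive insurance markets: finite-player and mean field analysis. arXiv:2606.27150, 2026.

\bibitem{HK2} R.~Hu and B.~Kong. Optimal reinsurance premium differentiation with endogenous classification among competing insurers. arXiv:2612.04902, 2026.

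\bibitem{Ize} J.~Ize. \emph{Bifurcation Theory for Fredholm Operators}. Memoirs of the American Mathematical Society, no.~174, 1976.

\bibitem{Kazamaki} N.~Kazamaki. \emph{Continuous Exponential Martingales and BMO}. Lecture Notes in Mathematics 1579. Springer, 1994.

\bibitem{Venezian} E.~C. Venezian. Ratemaking methods and profit cycles in property and liability insurance. \emph{Journal of Risk and Insurance}, 52:477--500, 1985.

\bibitem{Winter} R.~A. Winter. The dynamics of competitive insurance markets. \emph{Journal of Financial Intermediation}, 3:379--415, 1994.

\end{thebibliography}
\end{document}
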